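# A sharp logarithmic law for the numerical rank of diffusion kernels on measures of fractional dimension

Claude

*Autonomous unpublished manuscript*

**Keywords:** Diffusion maps; Measure-based kernel; Numerical rank; Correlation dimension; Weyl law; Reversible Markov chains

## Abstract

A diffusion map represents data by the significant eigenvectors of a Markov kernel. On a $d$-dimensional manifold, about $t^{-d/2}$ of them are needed at diffusion time $t$. The measure-based kernel of Bermanis, Wolf and Averbuch replaces the manifold by a low dimensional measure. In this paper, we determine the least possible cost of this replacement. Suppose that the measure has correlation dimension at least $s\ge1$ above the kernel scale $\sqrt\varepsilon$, and that its covering number at this scale is polynomial in $1/\varepsilon$. We prove that, outside an arbitrarily small fraction of the dyadic times, the number of significant eigenvalues is at least a constant multiple of

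$$t^{-s/2}\,\big(\log(1/\varepsilon)\big)^{(s-\lfloor s\rfloor)/2},$$

and we construct measures that attain this order. The constants do not depend on the ambient dimension. The lower bound applies to finite datasets and extends to every reversible diffusion kernel with mean squared step at most $\varepsilon$. It rests on a second result: every such kernel has approximately Gaussian transition laws at most scales and from most starting points, with no assumption on the geometry of the data.

## 1. Introduction

Kernel methods reduce the dimensionality of a dataset by discarding all but the leading eigenvectors of an affinity operator. Their usefulness depends on how many eigenvectors have to be kept. In the diffusion maps (DM) method [10], this number is the numerical rank of a power of a Markov operator. When the data lies on a compact $d$-dimensional manifold, that power approximates a heat operator, and by Weyl's law its numerical rank at time $t$ is of order $t^{-d/2}$.

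Bermanis, Wolf and Averbuch [4] proposed to model the data by a locally low dimensional measure instead of a manifold. They introduced the measure-based Gaussian correlation (MGC) kernel, with structures that lack tangent spaces among its intended applications. They proved that its spectrum decays to zero, and they computed its infinitesimal generator for smooth densities. This leaves a basic question open. If the measure has dimension $s$, which need not be an integer, can the diffusion map be as economical as the manifold count $t^{-s/2}$ suggests?

In this paper, we answer this question up to constant factors. At most times, the smallest possible numerical rank exceeds $t^{-s/2}$ by a power of $\log(1/\varepsilon)$, where $\varepsilon$ is the scale parameter of the kernel. The exponent is half the fractional part of $s$. It increases towards $1/2$ as $s$ approaches an integer from below, and it drops to zero at the integer. No other reversible kernel with the same mean squared step can avoid this factor.

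Several works study kernels beyond the manifold setting. Upper bounds on the numerical rank of Gaussian kernels, in terms of coverings, appear in [3]. Graph Laplacians on unions of manifolds are analyzed in [5], and their stability under sampling is proved in [12] for measures with coarse doubling and Poincaré properties. Weyl laws with a fractional exponent are known for certain Laplacians on circle packings [16]. The measures in those laws are carried by circular arcs, so the exponent reflects the dimension of the support rather than that of the measure.

The closest earlier results come from analysis on metric spaces. An Ahlfors regular subset of a Euclidean space that satisfies a Poincaré inequality has integer dimension and is rectifiable [6,11]. Under a suitable Poincaré inequality, it is even uniformly rectifiable [1]. These theorems assume estimates in every ball, down to infinitesimal scales, in a fixed ambient dimension. They exclude a perfectly regular diffusion in fractional dimension, but they do not measure the effect of this obstruction on the spectrum.

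Our approach uses no doubling condition, Poincaré inequality or heat kernel estimate, and it works at a fixed resolution. We first show that a reversible chain is approximately Gaussian at most of its $J\approx\log_2(1/\varepsilon)$ dyadic time scales, provided that diffusivities of order $1/J$ are ignored. Let $k=\lfloor s\rfloor$. If the Gaussian has $k+1$ significant directions, then the mass explored by the diffusion grows like $t^{(k+1)/2}$, which is faster than $t^{s/2}$. Otherwise, the diffusion stays near a $k$-dimensional disk of radius $\sqrt t$, within a distance of about $\sqrt{t/J}$. Such a region has mass of order at most $t^{s/2}J^{-(s-k)/2}$. Combining these alternatives across scales gives the lower bound.

The proofs borrow several ideas. Martingale approximation of reversible chains goes back to Kipnis and Varadhan [17], and continuous martingale embeddings are used for central limit theorems in [13]. Finding good scales through a bounded, nearly monotone quantity is the principle of quantitative differentiation [7]. Random partitions are related to higher eigenvalues in [20]. The first alternative above is a finite-scale relative of the bounds on martingale dimension by spectral dimension [8,15]. Our extremal measure is modeled on the diamond and Laakso graphs, whose Euclidean distortion is of order the square root of their number of levels [19,21].

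The paper is organized in the following way. Section 2 introduces the assumptions and the kernel. Section 3 states the main results and proves the lower bounds. Section 4 constructs the examples that attain them. Three auxiliary lemmas are proved in Appendix A.

## 2. Problem setup

Let $\mu$ be a compactly supported Borel probability measure on $\mathbb R^n$. Its correlation integral [14] is

$$\mathcal C_\mu(r)\triangleq(\mu\otimes\mu)\{(x,y):|x-y|\le r\}.$$

Throughout the paper, $s>0$ and $0<\varepsilon<1/2$, and we write

$$k\triangleq\lfloor s\rfloor,\qquad \sigma\triangleq s-k,\qquad J\triangleq\lfloor\log_2(1/\varepsilon)\rfloor,\qquad t_j\triangleq2^j\varepsilon .$$

**Definition 2.1.** The class $\mathcal M(s,D,\varepsilon)$ consists of the measures $\mu$, on Euclidean spaces of any dimension, whose support can be covered by at most $\varepsilon^{-D}$ balls of radius $\sqrt\varepsilon$ and which satisfy

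$$\mathcal C_\mu(r)\le r^s\qquad\text{for all } r\ge\sqrt\varepsilon. \tag{2.1}$$

Eq. (2.1) says that the data has dimension at least $s$, on average, at the scales that the kernel resolves. The absence of a constant in it fixes the unit of length. The covering condition is a weak form of low dimensionality. It holds for every dataset with at most $\varepsilon^{-D}$ points.

A *diffusion kernel* for $\mu$ is a Borel Markov kernel $Q$ that is self-adjoint and positive semidefinite on $L^2(\mu)$. We denote its stationary chain by $X_0,X_1,\dots$

**Definition 2.2** (*Numerical rank*). The numerical rank $N_Q(m)$ is the dimension, possibly infinite, of the spectral subspace of $Q^m$ that corresponds to $[1/2,1]$.

Thus, $N_Q(m)$ counts the diffusion coordinates that retain at least half of their weight after $m$ steps. Another threshold would amount to multiplying $m$ by a constant.

### 2.1. Measure-based diffusion maps

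The MGC affinity [4] is

$$\tilde k_\varepsilon(x,y)=\int e^{-|x-r|^2/\varepsilon}e^{-|y-r|^2/\varepsilon}\,d\mu(r).$$

Dividing it by $\int\tilde k_\varepsilon(x,y)\,dy$ gives the kernel of the transition operator $\tilde P_\varepsilon$. We take the whole of $\mathbb R^n$ as the kernel domain, which avoids boundary effects.

Let $\gamma$ be the density of $\mathcal N(0,\frac\varepsilon2I)$, and let $q_\varepsilon=\mu*\gamma$. Define

$$T:L^2(q_\varepsilon dx)\to L^2(\mu),\qquad Tu=u*\gamma .$$

Then $T^*f=((f\mu)*\gamma)/q_\varepsilon$ and $\tilde P_\varepsilon=T^*T$. The operator $T$ is Hilbert–Schmidt, since Jensen's inequality gives

$$\iint\frac{\gamma(x-r)^2}{q_\varepsilon(x)}\,dx\,d\mu(r)\le\iint e^{2|r-r'|^2/\varepsilon}\,d\mu(r)\,d\mu(r')<\infty .$$

Hence, $\tilde P_\varepsilon$ has the same nonzero eigenvalues as $Q_\varepsilon\triangleq TT^*$, which is a diffusion kernel for $\mu$. We write $N_\varepsilon(m)$ for their common numerical rank.

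One step of $Q_\varepsilon$ adds independent noise with density $\gamma$ to $X_i$, producing a point $Y_i$. It then draws $X_{i+1}$ from the conditional law of $X_i$ given $Y_i$. This chain is also known as the proximal sampler [9].

## 3. The numerical rank of diffusion kernels

Theorem 3.1 determines the smallest numerical rank that the measure assumption allows.

**Theorem 3.1.** *Let $s\ge1$, $D>s/2$ and $0<\zeta<1$. There are $c,C,\varepsilon_0>0$, which depend only on $s,D,\zeta$, such that the following hold for $\varepsilon<\varepsilon_0$.*

*(i) Every $\mu\in\mathcal M(s,D,\varepsilon)$ satisfies*

$$N_\varepsilon(2^j)\ge c\,t_j^{-s/2}J^{\sigma/2}$$

*for all but at most $\zeta J$ of the indices $0\le j<J$.*

*(ii) Some $\mu\in\mathcal M(s,D,\varepsilon)$ on $\mathbb R^{\lceil s\rceil}$ satisfies*

$$N_\varepsilon(2^j)\le C\,t_j^{-s/2}J^{\sigma/2}\qquad\text{for all } 0\le j<J .$$

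Part (ii) is proved in Section 4.1. Part (i) is deduced from Theorem 3.2, in which the form of the kernel plays no role.

**Theorem 3.2.** *Let $s>0$ and $0<\zeta<1$. There are $c,\varepsilon_0>0$, which depend only on $s,\zeta$, with the following property. Let $\varepsilon<\varepsilon_0$, let $\mu$ satisfy Eq. (2.1), and let $Q$ be a diffusion kernel for $\mu$ with $\mathbb E|X_1-X_0|^2\le\varepsilon$. Then*

$$N_Q(2^j)\ge c\,t_j^{-s/2}J^{\sigma/2} \tag{3.1}$$

*for all but at most $\zeta J$ of the indices $0\le j<J$.*

The theorem applies to the classical DM kernel and its reversible normalizations, with $\mu$ taken to be the stationary distribution. A reversible kernel that is not positive semidefinite can be replaced by its square. Section 4 shows that Eq. (3.1) is sharp for every $s>0$.

### 3.1. Spectral properties of the MGC kernel

We need two properties of the MGC kernel. The first compares it with the gradient energy of $\mu$. Say that a finite measure $\nu$ has *Poincaré radius at most $R$* if

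$$\min_{z\in\mathbb R}\int|f-z|^2d\nu\le R^2\int|\nabla f|^2d\nu\qquad\text{for all smooth } f.$$

The case $N=1$ of Proposition 3.3 is known; see [9] and [18, Theorem 1.1].

**Proposition 3.3.** *For $u\in L^2(q_\varepsilon dx)$ and $f=u*\gamma$,*

$$\int f^2d\mu+\frac\varepsilon2\int|\nabla f|^2d\mu\le\|u\|^2. \tag{3.2}$$

*Consequently, if $\mu$ is a sum of $N$ measures of Poincaré radius at most $\frac12\sqrt{m\varepsilon}$, then $N_\varepsilon(m)\le N$.*

**Proof.** The function $u$ is square integrable against some translate of $\gamma$, so $f$ is smooth. Let $Z$ have density $\gamma$. Then $\nabla f(x)=\frac2\varepsilon\mathbb E[Zu(x+Z)]$. Bessel's inequality, applied to the constant function and the normalized coordinates of $Z$, gives

$$f(x)^2+\tfrac\varepsilon2|\nabla f(x)|^2\le\mathbb E\,u(x+Z)^2 .$$

Integration against $\mu$ yields Eq. (3.2).

If $f$ has zero integral against each of the $N$ measures, then Eq. (3.2) gives $\|u\|^2\ge(1+2/m)\langle u,\tilde P_\varepsilon u\rangle$. Therefore, at most $N$ eigenvalues exceed $(1+2/m)^{-1}$. The claim follows because $(1+2/m)^{-m}\le1/3$. $\square$

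Eq. (3.2) transfers the lower bound to the infinitesimal level. Let $N_0(\Lambda)$ be the supremum of the dimensions, in $L^2(\mu)$, of spaces of smooth functions on which $\int|\nabla f|^2d\mu\le\Lambda\int f^2d\mu$. For a smooth density, this energy is proportional to that of the generator in [4, Theorem 3.5].

**Corollary 3.4.** *Suppose that $\mathcal C_\mu(r)\le r^s$ for all $r>0$. For every $0<\zeta<1$, there is $c>0$ such that $N_0(2^i)\ge c\,2^{is/2}i^{\sigma/2}$ for a set of integers $i$ of lower density at least $1-\zeta$.*

**Proof.** Given $Y_0$, the points $X_0$ and $X_1$ are independent and identically distributed. Hence, $\mathbb E|X_1-X_0|^2\le2\mathbb E|X_0-Y_0|^2=n\varepsilon$, and Theorem 3.2 applies to $Q_\varepsilon$ with $n\varepsilon$ in place of $\varepsilon$.

On the span of the eigenfunctions counted by $N_\varepsilon(m)$, we have $\|u\|^2\le(1+1/m)\|Tu\|^2$. Eq. (3.2) then gives $N_0(2/(m\varepsilon))\ge N_\varepsilon(m)$. Taking $\varepsilon=2^{-J}$ and letting $J\to\infty$ proves the claim. $\square$

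The second property removes the ambient dimension from the displacement estimate that was just used.

**Lemma 3.5.** *If the support of $\mu$ is covered by $K$ balls of radius $\sqrt\varepsilon$, then the chain of $Q_\varepsilon$ satisfies*

$$\mathbb E|X_m-X_0|^2\le16\,m\varepsilon\,\frac{1+\log K}{\log m},\qquad m\ge2 .$$

The proof, in Appendix A.1, bounds displacement by entropy increments, in the spirit of [2].

**Proof of Theorem 3.1(i), assuming Theorem 3.2.** Let $j_0=\lceil\zeta J/4\rceil$. By Lemma 3.5, there is an integer $j_1=j_1(D,\zeta)\ge0$ such that the mean squared step of $Q=Q_\varepsilon^{2^{j_0}}$ is at most $\varepsilon'=2^{j_0+j_1}\varepsilon$. Apply Theorem 3.2 to $Q$ with the parameters $\varepsilon'$ and $\zeta/2$. The number of scales is now $J-j_0-j_1\ge J/2$, and $N_Q(2^j)=N_\varepsilon(2^{j_0+j})$. This gives the required bound with at most $\zeta J/2+j_0+j_1\le\zeta J$ exceptions, when $\varepsilon$ is small. $\square$

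### 3.2. Gaussian behavior at most scales

In this section, we describe the transition laws of an arbitrary diffusion kernel. The description takes the place of the infinitesimal generator when the measure has no density and $\varepsilon$ is fixed.

For positive definite $p\times p$ matrices, let

$$d(A,B)\triangleq\min\{u\ge0:e^{-u}A\le B\le e^uA\}$$

be the Thompson distance, and let $\bar d=\min\{1,d\}$. Let $d_{BL}$ be the bounded Lipschitz distance between probability measures.

**Theorem 3.6.** *Let $Q$ be a diffusion kernel for $\mu$, and let $F\in L^2(\mu;\mathbb R^p)$ satisfy $\mathbb E|F(X_1)-F(X_0)|^2\le\varepsilon$. For every $0<a\le1$, there are Borel fields of symmetric matrices $A_j(x)\ge aI$, $0\le j<J$, with the following properties. Choose $j$ uniformly and independently of the chain, and put $m=2^j$ and $A=A_j(X_0)$. Then, for every fixed integer $M\ge1$,*

*(a) $\mathbb E\,\bar d\big(A,A_j(X_{Mm})\big)=o(1)$;*

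*(b) the conditional law $\nu$ of $(t_jA)^{-1/2}\big(F(X_{Mm})-F(X_0)\big)$, given $(j,X_0)$, satisfies*

$$\mathbb E\,d_{BL}\Big(\nu,\ \mathcal N\big(0,M(I-aA^{-1})\big)\Big)=o(1);$$

*(c) $\mathbb P(\|A\|>u)\le6/u+o(1)$ for all $u>0$.*

*Here, $o(1)$ tends to zero as $aJ\to\infty$, at a rate that depends only on $p$ and $M$.*

The normalization in (b) is anisotropic. It resolves every direction whose diffusivity is much larger than $1/J$, even when other directions have diffusivity of order one. This precision determines the exponent in Theorem 3.2.

**Proof.** *Step 1: Continuous martingales.* Realize the chain as $X_{i+1}=\Psi(X_i,W_{i+1}-W_i)$, where $\Psi$ is Borel and $W$ is a real Brownian motion independent of $X_0$. Let $\mathcal F_u$ be the completed filtration generated by $X_0$ and $W$. By the martingale representation theorem, applied conditionally on $X_0$, its square integrable martingales have continuous versions [22].

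For $f\in L^2(\mu;\mathbb R^p)$, let $V_m[f]$ be the covariation matrix over $[0,m]$ of the martingale $u\mapsto\mathbb E[f(X_m)\mid\mathcal F_u]$. Then

$$\mathbb E\operatorname{tr}V_m[f]=\mathbb E|f(X_m)-Q^mf(X_0)|^2\le\min\big\{\|f\|^2,\ \mathbb E|f(X_m)-f(X_0)|^2\big\}. \tag{3.3}$$

For a deterministic $j$ and $m=2^j$, define

$$\Gamma_j\triangleq aI+V_m[F]/t_j,\qquad \beta_j\triangleq Q^mF-F .$$

The matrix $\Gamma_j$ is a Borel function $g_j$ of $X_0$ and $W|_{[0,m]}$, and we choose $g_j\ge aI$ everywhere. Let $\Gamma_j^{(i)}$ be the value of $g_j$ at $X_{im}$ and the increments of $W$ over $[im,(i+1)m]$. These matrices form a stationary sequence, jointly with the points $X_{im}$.

The hypothesis says that $2\langle F,(I-Q)F\rangle\le\varepsilon$. For $0\le\lambda\le1$, we have $1-\lambda^m\le\min\{1,m(1-\lambda)\}$, and therefore $\sum_j2^{-j}(1-\lambda^{2^j})^2\le4(1-\lambda)$. The spectral theorem and Eq. (3.3) give

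$$\mathbb E\|\Gamma_j\|\le2,\qquad\sum_{j\ge0}\frac{\|\beta_j\|^2}{t_j}\le2. \tag{3.4}$$

*Step 2: Consecutive covariations are close.* By the Markov property,

$$\Gamma_{j+1}=\tfrac12\big(\Gamma_j'+\Gamma_j^{(1)}\big),\qquad\text{where }\ \Gamma_j'=aI+V_m[F+\beta_j]/t_j .$$

Let $\kappa_j=\big(\operatorname{tr}V_m[\beta_j]/(at_j)\big)^{1/2}$. Square roots of quadratic variations satisfy the triangle inequality. Hence, almost surely, for all $\xi\in\mathbb R^p$,

$$(\xi^T\Gamma_j\xi)^{1/2}\le(\xi^T\Gamma_j'\xi)^{1/2}+\kappa_j\sqrt a\,|\xi|\le(1+\kappa_j)(\xi^T\Gamma_j'\xi)^{1/2}.$$

It follows that

$$\Gamma_{j+1}\ge(1+\kappa_j)^{-2}\,\tfrac12\big(\Gamma_j+\Gamma_j^{(1)}\big). \tag{3.5}$$

We now use the concavity defect of the log-determinant (see [23]). If $\theta_i$ are the eigenvalues of $A^{-1}B$, then

$$\log\det\frac{A+B}2-\frac{\log\det A+\log\det B}2=\sum_i\log\cosh\frac{\log\theta_i}2\ \ge\ \log\cosh\frac{d(A,B)}2 .$$

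Set $\psi_j=\mathbb E\log\det(\Gamma_j/a)$. By Eq. (3.4) and Jensen's inequality, $0\le\psi_j\le p\log(2/a)\le2p/a$. By Eq. (3.5),

$$\mathbb E\log\cosh\frac{d(\Gamma_j,\Gamma_j^{(1)})}2\le\psi_{j+1}-\psi_j+2p\,\mathbb E\kappa_j .$$

Eqs. (3.3) and (3.4) give $\sum_j\mathbb E\kappa_j^2\le2/a$. Summation and the Cauchy–Schwarz inequality yield

$$\frac1J\sum_{j<J}\mathbb E\log\cosh\frac{d(\Gamma_j,\Gamma_j^{(1)})}2\le\frac{2p}{aJ}+2p\sqrt{\frac2{aJ}}=o(1). \tag{3.6}$$

*Step 3: The fields.* We have $\Gamma_j^{(1)}=g_j(X_m,W')$, where $W'$ is independent of $(\Gamma_j,X_m)$. By Fubini's theorem, for each $j$ there is a fixed path $w$ such that $A_j\triangleq g_j(\cdot,w)$ satisfies

$$\mathbb E\,\bar d\big(\Gamma_j,A_j(X_m)\big)\le\mathbb E\,\bar d\big(\Gamma_j,\Gamma_j^{(1)}\big).$$

From now on, $j$ is uniform. By Eq. (3.6), the distances from $A_j(X_m)$ to $\Gamma_j^{(0)}$ and to $\Gamma_j^{(1)}$ tend to zero in probability. By stationarity and the triangle inequality, so do the distances from $A=A_j(X_0)$ to all the matrices $A_j(X_{im})$ and $\Gamma_j^{(i)}$, $0\le i\le M$. This proves (a). It also proves (c), since $\mathbb P(\|\Gamma_j\|>u/e)\le2e/u$.

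*Step 4: The Gaussian approximation.* On each interval $[im,(i+1)m]$, $i<M$, take the increments of $\mathbb E[F(X_{(i+1)m})\mid\mathcal F_u]$. Concatenate them and multiply by $(t_jA)^{-1/2}$. Conditionally on $(j,X_0)$, this gives a continuous martingale $Z$ with $Z_0=0$ and

$$Z_{Mm}=(t_jA)^{-1/2}\Big(F(X_{Mm})-F(X_0)-\sum_{i<M}\beta_j(X_{im})\Big).$$

By Eq. (3.4), the contribution of the sum has second moment at most $2M^2/(aJ)=o(1)$. It is therefore enough to prove (b) for $Z_{Mm}$.

Put $\Sigma=M(I-aA^{-1})$. By Step 3,

$$\langle Z\rangle_{Mm}-\Sigma=\sum_{i<M}\big(A^{-1/2}\Gamma_j^{(i)}A^{-1/2}-I\big)\longrightarrow0\quad\text{in probability}.$$

Stop $Z$ when $\operatorname{tr}\langle Z\rangle$ reaches $Mp+1$. This changes it with probability $o(1)$. For the stopped process, $\exp(\mathrm i\,\xi\cdot Z_u+\frac12\xi^T\langle Z\rangle_u\xi)$ is a bounded martingale with conditional mean one. Hence, for every $\xi$,

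$$\mathbb E\,\Big|\mathbb E\big[e^{\mathrm i\xi\cdot Z_{Mm}}\mid j,X_0\big]-e^{-\xi^T\Sigma\xi/2}\Big|=o(1).$$

Both laws in this comparison have second moment at most $Mp+1$. The set of such laws is weakly compact. On this set, $d_{BL}$ is therefore uniformly equivalent to the metric $\int|\hat\nu_1-\hat\nu_2|e^{-|\xi|^2}d\xi$. Dominated convergence proves (b). $\square$

### 3.3. Counting the eigenvalues

We obtain eigenvalues from partitions into small cells that the chain seldom leaves. All partitions below are countable and Borel. We write $\mathcal R(x)$ for the cell of $\mathcal R$ that contains $x$, and

$$\operatorname{cut}_m(\mathcal R)\triangleq\mathbb P\big(\mathcal R(X_m)\ne\mathcal R(X_0)\big).$$

**Lemma 3.7.** *If $\operatorname{cut}_m(\mathcal R)+\mu\{x:\mu(\mathcal R(x))>v\}\le1/8$, then $N_Q(m)\ge1/(4v)$.*

We will intersect partitions from many scales. Lemma 3.8 modifies them so that their cut probabilities are summable.

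**Lemma 3.8.** *Let $\mathcal R$ be a partition, let $m\ge1$, and let $U$ be uniform on $(1/2,3/4)$. Let $\mathcal S$ consist of the disjoint sets $\tilde E=\{Q^m1_E>U\}$, $E\in\mathcal R$, and the complement of their union. Then*

$$\sum_{E\in\mathcal R}\mu(E\setminus\tilde E)\le4\operatorname{cut}_m(\mathcal R),\qquad \mathbb E_U\operatorname{cut}_{m'}(\mathcal S)\le8\sqrt{m'/m}\quad\text{for all } m'\ge1 .$$

Both lemmas are proved in Appendix A.2. We also use an immediate observation. If $(E_i)$ is any family of sets and $(E_i')$ is a disjoint family, then

$$\mu\Big(\bigcup\{E_i:\mu(E_i)<\eta\,\mu(E_i')\}\Big)\le\eta. \tag{3.7}$$

**Proof of Theorem 3.2.** Suppose that the theorem fails for some $s$ and $\zeta$. Then there is a sequence of examples, with $J\to\infty$ and $c\to0$, in which Eq. (3.1) fails for more than $\zeta J$ indices. Along this sequence, choose $b\in[1/J,1]$ such that

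$$bJ\to\infty,\qquad c\,(bJ)^{\sigma/2}\to0. \tag{3.8}$$

Put $a=\sqrt{b/J}$, so that $aJ\to\infty$ and $a/b\to0$. Let $p=k+1$, which is larger than $s$.

Fix $0<\eta<1/16$. Constants denoted by $C$ depend only on $s$, and constants denoted by $C_\eta$ depend only on $s$ and $\eta$. Probabilities refer to the chain, a uniform index $0\le j<J$, and the auxiliary variables of Step 2, all independent. An event is called *rare* if its probability is at most $C\eta+o(1)$ along the sequence. We write $m=2^j$.

*Step 1: Projection to $\mathbb R^p$.* Let $F$ be a $p\times n$ matrix with independent $\mathcal N(0,1/(3p))$ entries. For $z\ne0$, the probability that $|Fz|\le\sqrt p\,\rho$ is at most $C\min\{1,(\rho/|z|)^p\}$. By Eq. (2.1), for $\rho\ge\sqrt\varepsilon$,

$$\mathbb E_F\,(\mu\otimes\mu)\{|Fx-Fy|\le\sqrt p\,\rho\}\le C\sum_{i\ge0}2^{-ip}(2^i\rho)^s\le C\rho^s .$$

Also, $\mathbb E_F\mathbb E|FX_1-FX_0|^2\le\varepsilon/3$. Put $\rho_j=\sqrt{bt_j}$, which is at least $\sqrt\varepsilon$ for all but $O(\log J)$ indices. By Markov's inequality, we can fix $F$ such that $\mathbb E|FX_1-FX_0|^2\le\varepsilon$ and

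$$\frac1J\sum_{j<J:\ \rho_j\ge\sqrt\varepsilon}\rho_j^{-s}\,(\mu\otimes\mu)\{|Fx-Fy|\le\sqrt p\,\rho_j\}\le C .$$

Divide $\mathbb R^p$ into a grid of cubes of side $\rho_j$. Let $G_j$ be the union of those preimages of cubes under $F$ whose measure is at most $\rho_j^s/\eta$. By Markov's inequality again, the event $X_0\notin G_j$ is rare.

*Step 2: Partitions adapted to the diffusion.* Let $A_j$ be the fields that Theorem 3.6 provides for $F$ and $a$. Enumerate a maximal $1/4$-separated set of positive definite matrices for the distance $d$. Choose a radius uniformly in $[1/4,1/2]$, and let $\hat A$ be the first member of the set within this radius of $A$.

Congruences act transitively by isometries of $d$, and closed balls are compact. Thus, a ball of radius one contains at most $C$ members of the set. If $d(A,A')\le1/2$ and $\hat A\ne\hat A'$, then the radius lies between $d(A,B)$ and $d(A',B)$ for some member $B$ within distance one of $A$. Consequently, $\mathbb P(\hat A\ne\hat A')\le C\,\bar d(A,A')$ for all $A,A'$.

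Take a uniformly translated grid of side $1/\eta$ in $\mathbb R^p$. Define the partition $\mathcal R_j$ by placing two points in the same cell if they have the same value $B$ of $\hat A_j$ and their images under $(t_jB)^{-1/2}F$ lie in the same cube. Two points at distance $r$ are separated by this grid with probability at most $C\eta r$. By Theorem 3.6(a),(b), with $M=1$,

$$\mathbb E\operatorname{cut}_m(\mathcal R_j)\le C\eta+o(1). \tag{3.9}$$

For $i<J$, let $\mathcal S_i$ be obtained from $\mathcal R_i$ by Lemma 3.8 with the time $2^i$. Let $\mathcal P_i$ be the common refinement of $\mathcal S_i,\dots,\mathcal S_{J-1}$. For $i\ge J$, let $\mathcal P_i$ be the trivial partition. Fix a positive integer $h$ with $28\cdot2^{-h/2}\le\eta$. Summing the bounds of Lemma 3.8 gives

$$\mathbb E\operatorname{cut}_{2^{i-h}}(\mathcal P_i)\le\eta\qquad\text{for every } i\ge h. \tag{3.10}$$

Let $H>h$ be an integer, to be chosen in terms of $s$ and $\eta$, and set

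$$v_i(x)=\mu(\mathcal P_i(x)),\qquad w_j(x)=\mu\big(\mathcal P_{j+H}(x)\cap\mathcal R_j(x)\big).$$

Note that $v_i\le v_{i+1}$. By Lemma 3.8 and Eq. (3.9), outside a rare event, $X_0\in\tilde E$ for $E=\mathcal R_j(X_0)$. In that case, $\mathcal P_j(X_0)\subseteq\mathcal P_{j+H}(X_0)\cap\tilde E$. Apply Eq. (3.7) to the sets $P\cap E$ and $P\cap\tilde E$, where $P\in\mathcal P_{j+H}$ and $E\in\mathcal R_j$. We obtain, outside a rare event,

$$v_j(X_0)\le w_j(X_0)/\eta. \tag{3.11}$$

*Step 3: A degenerate diffusion has small cells.* Call $x$ *thin* if the smallest eigenvalue of $A_j(x)$ is at most $e\,b$. Suppose that $x$ is thin and that $\|A_j(x)\|\le1/\eta$. Then $F$ maps $\mathcal R_j(x)$ into a box with $k$ sides of length $C_\eta\sqrt{t_j}$ and one side of length $C_\eta\rho_j$. This box meets at most $C_\eta b^{-k/2}$ cubes of side $\rho_j$. Therefore,

$$\mu(\mathcal R_j(x)\cap G_j)\le C_\eta b^{-k/2}\rho_j^s=C_\eta t_j^{s/2}b^{\sigma/2}.$$

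Use Step 1, Theorem 3.6(c), and Eq. (3.7) for the sets $E\cap G_j$ and $E$, where $E\in\mathcal R_j$. Outside a rare event,

$$X_0\text{ is thin}\quad\Longrightarrow\quad w_j(X_0)\le\mu(\mathcal R_j(X_0))\le C_\eta t_j^{s/2}b^{\sigma/2}. \tag{3.12}$$

*Step 4: A nondegenerate diffusion splits the coarser cells.* Put $M=2^{H-h}$, $Y=X_{Mm}$ and $A=A_j(X_0)$. If the smallest eigenvalue of $A$ is at most $b$, then Theorem 3.6(a) shows that $Y$ is thin, outside an event of probability $o(1)$.

Otherwise, the Gaussian in Theorem 3.6(b) eventually has covariance at least $\frac M2I$, because $a/b\to0$. Consider a cell of $\mathcal R_j$ that contains a point $y$ with $d(A_j(y),A)\le1$. Its image under $(t_jA)^{-1/2}F$ has diameter at most $C_\eta$. The indicator of any set of this diameter is dominated by a bounded $1$-Lipschitz function whose integral against the Gaussian is at most $C_\eta M^{-p/2}$. The remaining cells are controlled by Theorem 3.6(a). Thus, after excluding a set of pairs $(j,X_0)$ of probability $o(1)$, we have in this case

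$$Q^{Mm}(X_0,E)\le\theta\triangleq C_\eta M^{-p/2}\qquad\text{for all } E\in\mathcal R_j. \tag{3.13}$$

Call $x$ *light* if $w_j(x)\le(\theta/\eta)\,v_{j+H}(x)$. In each cell of $\mathcal P_{j+H}$, the points that are not light belong to at most $\eta/\theta$ cells of $\mathcal R_j$. Whenever Eq. (3.13) holds, the conditional probability that $Y$ lies in $\mathcal P_{j+H}(X_0)$ and is not light is therefore at most $\eta$. By Eq. (3.10), the probability that $Y\notin\mathcal P_{j+H}(X_0)$ is also at most $\eta$.

Hence, the event that $Y$ is neither thin nor light is rare. Given $j$ and the partitions, both $Y$ and $X_0$ have the law $\mu$. The same conclusion therefore holds for $X_0$.

*Step 5: Summation over the scales.* Let $\delta=(p-s)/4$. Since $s/2+\delta<p/2$, we can fix $H$ so large that $\theta/\eta^2\le2^{-(s/2+\delta)H}$. Set $u_i=C_\eta t_i^{s/2}b^{\sigma/2}$ for all $i\ge0$, with a sufficiently large constant. By Eqs. (3.11), (3.12) and Step 4, outside a rare event $\mathcal B$,

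$$v_j(X_0)\le\max\big\{u_j,\ 2^{-(s/2+\delta)H}v_{j+H}(X_0)\big\}.$$

Define $y_i=\max\{0,\log_2(v_i(X_0)/u_i)\}$. Monotonicity of $v_i$ always gives $y_j\le y_{j+H}+sH/2$. Outside $\mathcal B$, either $y_j=0$ or $y_j\le y_{j+H}-\delta H$. Thus,

$$\delta H\,1_{\{y_j>0\}}\le y_{j+H}-y_j+(\delta+s/2)H\,1_{\mathcal B}.$$

The differences telescope when we average over $j$. For $i\ge J$, we have $t_i>1/2$, and since $b\ge1/J$, it follows that $y_i=O(\log J)$. We conclude that

$$\mathbb P(y_j>0)\le C\eta+o(1).$$

Consequently, for all but $(C\eta+o(1))J$ of the indices $i<J$, we have $i\ge h$ and $\mathbb P(y_i>0)\le1/16$. For each such $i$, Eq. (3.10) shows that some realization of $\mathcal P_i$ satisfies the hypothesis of Lemma 3.7 with $v=u_i$ and the time $2^{i-h}$. Therefore,

$$N_Q(2^{i-h})\ge\frac1{4u_i}\ge\frac{t_{i-h}^{-s/2}J^{\sigma/2}}{C_\eta\,(bJ)^{\sigma/2}} .$$

By Eq. (3.8), this eventually implies Eq. (3.1) at the index $i-h$. Choosing $\eta$ with $C\eta<\zeta$ gives a contradiction. $\square$

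## 4. Geometric examples

In this section, we present two constructions. The first attains the lower bound with the MGC kernel itself, for $s\ge1$. The second shows that Theorem 3.2 is also sharp for $s<1$. Constants depend only on $s$.

### 4.1. A family of branching curves

**Proof of Theorem 3.1(ii).** If $s$ is an integer, take the uniform measure on a cube in $\mathbb R^s$ whose side is a sufficiently large constant. Divide it into subcubes and apply Proposition 3.3. From now on, assume that $0<\sigma<1$.

*The measure.* Let $h_l=2^{-\lfloor l/\sigma\rfloor}$ for $l\ge0$. The grids $h_l\mathbb Z$ are nested, $2\le h_l/h_{l+1}\le C$, and $h_l^\sigma$ is comparable to $2^{-l}$. Let $L$ be the first index with $h_L\le\varepsilon$, so that $L\le CJ$. For $x\in[0,1]$, define

$$\phi_l(x)=\min_{0\le i\le l}2^{i-l}\operatorname{dist}(x,h_i\mathbb Z)\quad\text{for } l<L,\qquad \phi_l=0\quad\text{for } l\ge L .$$

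Each $\phi_l$ is $1$-Lipschitz, vanishes on $h_l\mathbb Z$, and is concave between consecutive points of this grid. Moreover, $0\le\phi_l\le h_l$ and $\phi_{l+1}\le\phi_l/2$. For a sequence of signs $\omega$, put

$$f_\omega=L^{-1/2}\sum_l\omega_l\phi_l .$$

Let $\nu$ be the law of $(x,f_\omega(x))\in\mathbb R^2$, where $x$ and the signs are independent and uniform.

*The correlation integral.* Let $r\ge\varepsilon$ and $\rho=r\sqrt L$. Let $l(x)\le L$ be the first index with $\phi_l(x)\le\rho$. For $i\le l$, we have $\phi_i-\sum_{i<i'\le l}\phi_{i'}\ge\phi_l$. Hence, different choices of the first $l(x)$ signs, with the other signs fixed, give values of $f_\omega(x)$ that are more than $2r$ apart. For a fixed $x$, the probability that $f_\omega(x)$ belongs to a given interval of length $2r$ is thus at most $2^{-l(x)}$.

Since $\sigma<1$, for $l<L$ the set $\{\phi_l\le\rho\}$ has length at most $\sum_{i\le l}2\rho\,2^{l-i}/h_i\le C\rho/h_l$. It follows that

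$$\mathcal C_\nu(r)\le2r\int_0^12^{-l(x)}dx\le Cr\Big(h_L^\sigma+\sum_lh_l^\sigma\min\{1,\rho/h_l\}\Big)\le CL^{\sigma/2}r^{1+\sigma}. \tag{4.1}$$

*Pieces with a small Poincaré radius.* A *piece* of level $l$ is an interval $I$ of the $h_l$-grid together with a choice of $\omega_0,\dots,\omega_{l-1}$. It carries the corresponding part $\nu'$ of $\nu$. There are at most $Ch_l^{-1-\sigma}$ pieces of level $l$. The *energy* of a piece is

$$\mathcal E=h_l\int_I(1+|g'|^2)\,dx,\qquad\text{where }\ g=L^{-1/2}\sum_{i<l}\omega_i\phi_i .$$

By orthogonality of the signs, the average energy of the pieces of level $l$ is at most $2h_l^2$.

Let $l\le i\le i'$. On each interval of the $h_i$-grid, $\phi_i'$ has variation at most $2$, and $\phi_{i'}$ vanishes at the endpoints. Integration by parts gives

$$\Big|\int_I\phi_i'\phi_{i'}'\,dx\Big|\le2h_l\frac{h_{i'}}{h_i}\le2h_l\,2^{-(i'-i)}.$$

Thus, for every choice of the remaining signs, $\int_I|f_\omega'-g'|^2dx\le6h_l$. Consequently,

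$$h_l\int_I(1+|f_\omega'|^2)\,dx\le2\mathcal E+12h_l^2\le14\mathcal E .$$

All the curves of the piece start at one point $z$, since $\phi_i$ vanishes at the endpoints of $I$ for $i\ge l$. For a smooth function $u$ and $x\in I$, the Cauchy–Schwarz inequality gives

$$|u(x,f_\omega(x))-u(z)|^2\le\frac{14\mathcal E}{h_l}\int_I|\nabla u(y,f_\omega(y))|^2dy .$$

Integration over $x$ and the remaining signs shows that $\nu'$ has Poincaré radius at most $\sqrt{14\mathcal E}$. Each of its curves also has length at most $\sqrt{14\mathcal E}$.

Fix $0<R\le1$. Starting at level zero, subdivide every piece with $14\mathcal E>R^2$ into pieces of the next level. The process stops, because $\mathcal E\le(1+L)h_l^2$. By Markov's inequality and $\sigma<1$, the number of subdivided pieces is at most

$$C\sum_lh_l^{-1-\sigma}\min\{1,h_l^2/R^2\}\le CR^{-1-\sigma}.$$

Each subdivision creates at most $C$ pieces. Hence, $\nu$ is a sum of at most $CR^{-1-\sigma}$ measures, each with Poincaré radius at most $R$ and support in a ball of radius $R$.

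*Product and dilation.* Take the product of $\nu$ with the uniform measure on $[0,1]^{k-1}$, and divide the second factor into cubes of side comparable to $R$ and at most $R$. By tensorization of the variance, the product is a sum of at most $CR^{-s}$ measures of Poincaré radius at most $R$ and diameter at most $CR$. By Eq. (4.1), its correlation integral is at most $Kr^s$ for $r\ge\varepsilon$, where $K=CL^{\sigma/2}\ge1$.

Let $\mu$ be the dilation of this product by $K^{1/s}$. For small $\varepsilon$, we have $K^{1/s}\varepsilon\le\sqrt\varepsilon$, so $\mu$ satisfies Eq. (2.1). For every $R\le1$, it is a sum of at most $CKR^{-s}$ measures of Poincaré radius at most $R$ and diameter at most $CR$.

Taking $R$ to be a small multiple of $\sqrt\varepsilon$ covers the support by $CK\varepsilon^{-s/2}\le\varepsilon^{-D}$ balls of radius $\sqrt\varepsilon$. Thus, $\mu\in\mathcal M(s,D,\varepsilon)$. Taking $R=\frac12\sqrt{t_j}$ in Proposition 3.3 gives

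$$N_\varepsilon(2^j)\le CKt_j^{-s/2}\le Ct_j^{-s/2}J^{\sigma/2}.\qquad\square$$

### 4.2. A Cantor measure with jumps

Let $0<s<1$ and $r_l=2^{-l/s}$. Let $\mu$ be the law of $C_0\sum_{l\ge0}\omega_lr_l$, with independent uniform signs. Two points whose signs first differ at the index $l$ are at a distance comparable to $C_0r_l$. Hence, Eq. (2.1) holds for a sufficiently large $C_0$.

Let $\Pi_l$ be the conditional expectation given the first $l$ signs. Let $L\le CJ$ be the last index with $r_L^2\ge\varepsilon/J$, and define

$$Q=I-\sum_{l=0}^L\pi_l(I-\Pi_l),\qquad \pi_l=\frac{c_0\,\varepsilon}{Jr_l^2}.$$

We have $\sum_l\pi_l\le Cc_0$, and the mean squared step is at most $C\sum_l\pi_lr_l^2\le Cc_0\varepsilon$. For a small $c_0$, the kernel $Q$ therefore satisfies the assumptions of Theorem 3.2.

On the orthogonal complement of the range of $\Pi_l$, we have $Q\le1-\pi_l$. Thus, $N_Q(m)\le2^l=r_l^{-s}$ whenever $m\pi_l\ge1$. Since $\pi_L$ is bounded below, such an $l$ exists for $m\ge C$. The first one gives

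$$N_Q(2^j)\le Ct_j^{-s/2}J^{s/2}\qquad\text{for } C\le j<J,$$

which matches Eq. (3.1).

## 5. Conclusion

We determined the smallest number of diffusion coordinates that is compatible with a correlation dimension bound $s\ge1$. At most times, it is of order $t^{-s/2}(\log(1/\varepsilon))^{(s-\lfloor s\rfloor)/2}$, independently of the ambient dimension. The manifold count is therefore attainable exactly in integer dimensions. In other dimensions, the MGC kernel on a suitable measure achieves the best order that any reversible kernel with the same mean squared step can achieve. This is an extremal statement, and a particular measure may require many more coordinates.

The logarithmic factor arises because a reversible chain can depart from Gaussian behavior, at most of its scales, only in directions of very small diffusivity. For $s<1$, our extremal example uses long jumps, and the optimal order for the MGC kernel in that range is not determined here.

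## Appendix A. Technical proofs

### A.1. Proof of Lemma 3.5

Consider the Markov chain $X_0,Y_0,X_1,Y_1,\dots$ of Section 2.1, and let $\mathcal I$ denote mutual information. Let $V$ be the center of the first covering ball that contains $X_0$. Comparing the conditional law of $Y_0$ with $\mathcal N(V,\frac\varepsilon2I)$ gives

$$\mathcal I(X_0;Y_0)\le\log K+\mathcal I(X_0;Y_0\mid V)\le\log K+\frac{\mathbb E|X_0-V|^2}{\varepsilon}\le1+\log K .$$

Put $\Delta_i=\mathcal I(X_0;Y_i\mid X_{i+1})$. By the Markov property and the data processing inequality,

$$\Delta_i=\mathcal I(X_0;Y_i)-\mathcal I(X_0;X_{i+1})\le\mathcal I(X_0;Y_i)-\mathcal I(X_0;Y_{i+1}).$$

Therefore, $\sum_{i\ge0}\Delta_i\le1+\log K$.

The pairs $(X_{i+1},Y_i)$ and $(X_i,Y_i)$ have the same law. Thus, $Z_i=Y_i-X_{i+1}$ has density $\gamma$ and is independent of $X_{i+1}$. A law with mean $z$ has relative entropy at least $|z|^2/\varepsilon$ with respect to $\gamma$, so

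$$\mathbb E\,\big|\mathbb E[Z_i\mid X_0,X_{i+1}]\big|^2\le\varepsilon\Delta_i .$$

Let $d_i=(\mathbb E|X_i-X_0|^2)^{1/2}$. The noise $Y_i-X_i$ is centered and independent of $X_0$. Hence, by stationarity,

$$d_{i+1}^2-d_i^2=2\mathbb E\langle X_0,Z_i\rangle=2\mathbb E\langle X_0-X_{i+1},Z_i\rangle\le2d_{i+1}\sqrt{\varepsilon\Delta_i}.$$

By the spectral theorem, $d_i$ is nondecreasing and $d_i^2/i$ is nonincreasing. In particular, $d_{i+1}-d_i\le2\sqrt{\varepsilon\Delta_i}$. Hardy's inequality now gives

$$\frac{d_m^2}m\log m\le\sum_{i=1}^m\frac{d_i^2}{i^2}\le4\sum_{i\ge0}(d_{i+1}-d_i)^2\le16\,\varepsilon\,(1+\log K).\qquad\square$$

### A.2. Proofs of Lemmas 3.7 and 3.8

**Proof of Lemma 3.7.** Discard the cells $E$ with $\mu(E)>v$, and those with $\mathbb P(X_m\notin E\mid X_0\in E)>1/4$. Their total mass is at most $1/2$. Hence, we can select $\lceil1/(2v)\rceil$ remaining cells of positive measure.

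Their normalized indicators are orthonormal. In this basis, the compression of $Q^m$ to their span has diagonal entries at least $3/4$. Its eigenvalues lie in $[0,1]$, so at least half of them are at least $1/2$. The min–max principle gives $N_Q(m)\ge1/(4v)$. $\square$

**Proof of Lemma 3.8.** Put $\pi_E=Q^m1_E$. Since $\sum_E\pi_E=1$, the sets $\tilde E$ are disjoint. On $E\setminus\tilde E$, we have $1-\pi_E\ge1/4$. Since $\sum_E\int_E(1-\pi_E)\,d\mu=\operatorname{cut}_m(\mathcal R)$, the first bound follows.

If $\mathcal S$ separates $x$ and $y$, then $U$ lies between $\pi_E(x)$ and $\pi_E(y)$ for some $E$ with $\max\{\pi_E(x),\pi_E(y)\}>1/2$. There are at most two such cells. The probability of separation is therefore at most $8\big(\sum_E|\pi_E(x)-\pi_E(y)|^2\big)^{1/2}$.

For $0\le\lambda\le1$, we have $\lambda^{2m}(1-\lambda^{m'})\le m'/(2m)$. Thus,

$$\mathbb E\sum_E|\pi_E(X_0)-\pi_E(X_{m'})|^2=2\sum_E\big\langle1_E,Q^{2m}(I-Q^{m'})1_E\big\rangle\le\frac{m'}m .$$

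The second bound follows from the Cauchy–Schwarz inequality. $\square$
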